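\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rr}{rr}
\DeclareMathOperator{\clip}{clip}

\title{The Harmonics of Deep Networks Are Sum-Product Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the harmonics that a network of given depth and size can carry. The networks have pre-activations of subpolynomial size. Their activations are either smooth, or Lipschitz (such as ReLU) and subject to noise. We show that every low-degree harmonic of such a network is close to a sum-product tensor of the same depth and essentially the same size. The converse holds for the usual smooth activations, which characterizes the approximation error for bounded Lipschitz targets. We deduce unconditional average-case lower bounds for low-order interactions between patches. The sign of the trace of the product of a slowly growing number of patches cannot be predicted better than chance at any constant depth and polynomial size. For every $L$, the sign of an explicit interaction is predicted almost perfectly with $L+1$ layers, and no better than chance with $L$.
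\end{abstract}

\section{Introduction}

A convolutional network builds its prediction from interactions between patches of an image. A basic question is which interactions it can build with a given number of layers and neurons.

Scetbon and Harchaoui~\cite{SH} approached this question through harmonic analysis. They placed convolutional networks in a reproducing kernel Hilbert space, expanded its kernel in products of spherical harmonics, and related the expansion to functional ANOVA models~\cite{Lin}. When the upper activations are polynomials, depth bounds the order of interaction. With quadratic activations, for instance, order $n$ requires about $\log_2 n$ layers. This explanation of depth stops at polynomial activations. With $\tanh$ or ReLU, a single layer that sees all patches already produces every order. Moreover, the kernel has the same eigenvalue on all harmonics of given degrees, so it cannot distinguish those that a network computes cheaply from the others.

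We give a description that makes this distinction. A harmonic of degree $k$ is a tensor of order $k$. We show that the tensors carried by a network are, up to a small error, those obtained from vectors by as many rounds of sums and tensor products as the network has layers, with about as many products as it has neurons. The activation function disappears from the description.

Our main assumption is that on most inputs the pre-activations lie in $[-R,R]$. The results are of interest when $R=d^{o(1)}$, where $d$ is the patch size. Sub-Gaussian pre-activations meet this assumption with $R$ logarithmic in the size of the network. Individual weights may be as large as $e^R$, and no norm of a weight matrix is constrained. Some restriction is to be expected, since separating large constant depths for unrestricted ReLU networks on Gaussian inputs would settle open problems on threshold circuits~\cite{VS}.

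There are three contributions. We prove that the harmonics of a network are close to sum-product tensors (Theorem~\ref{thm:structure}). We prove a converse, and so identify the approximation error of networks with a distance between tensors (Theorem~\ref{thm:converse} and Corollary~\ref{cor:error}). Finally, we exhibit interactions that are asymptotically independent of the prediction of every network of depth $L$ and polynomial size (Theorem~\ref{thm:hard}). Their degree may grow arbitrarily slowly and is far below the frequencies that these networks can produce, so counting oscillations cannot give such a bound. Proofs are in the appendix.

\section{Basic Notions}

\textbf{Image Space.} An image is a list $x=(x_1,\dots,x_n)$ of disjoint patches $x_i\in\R^d$. We put $N=nd$ and give $\R^N$ the standard Gaussian measure. The normalized patches $\sqrt d\,x_i/\|x_i\|$ are uniform on a product of spheres, which up to scale is the image space of~\cite{SH}. We write $\|\cdot\|$ for the $L_2$ norm of a function and for the Euclidean norm of a vector or tensor. We write $\Phi$ for the normal distribution function, $[k]=\{1,\dots,k\}$, and $\clip(z)=\max(-1,\min(1,z))$.

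\medskip\noindent
\textbf{Harmonics.} Let $H_k(x)=(-1)^ke^{\|x\|^2/2}\nabla^ke^{-\|x\|^2/2}$ be the Hermite tensor of order $k$. For $h\in L_2$ and a tensor $S$ of order $k$, set
\[
\hat h_k=\frac{\E[h(x)H_k(x)]}{\sqrt{k!}},\qquad I_k(S)=\frac{\langle S,H_k\rangle}{\sqrt{k!}}.
\]
Then $h=\sum_kI_k(\hat h_k)$ is an orthogonal decomposition, $\|h\|^2=\sum_k\|\hat h_k\|^2$, and $\|I_k(S)\|\le\|S\|$. We call $\hat h_k$ the \emph{harmonic of degree $k$}. If $h$ has bounded derivatives, $\hat h_k=\E[\nabla^kh]/\sqrt{k!}$. The entries whose indices meet exactly the patches of a set $A$ make up the ANOVA component of $h$ on $A$. The Ornstein--Uhlenbeck operator
\[
O_th(x)=\E[h(Y)\mid x],\qquad Y=e^{-t}x+\sqrt{1-e^{-2t}}\,y,
\]
with $y$ an independent standard Gaussian, multiplies $\hat h_k$ by $e^{-kt}$.

\medskip\noindent
\textbf{Interactions.} A unit tensor $T\in(\R^d)^{\otimes k}$, with $k\le n$, defines the \emph{interaction}
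\[
f_T(x)=\langle T,x_1\otimes\cdots\otimes x_k\rangle .
\]
It has unit norm, and its sign depends only on the normalized patches. On the product of spheres it is an eigenfunction of the kernels of~\cite{SH}. For $A\subset[n]$, let $\partial_Ah$ be the part of $\nabla^{|A|}h$ with one derivative in each patch of $A$. For smooth $h$ with derivatives of polynomial growth, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[f_Th]=\E\langle T,\partial_{[k]}h\rangle .
\end{equation}

\section{Convolutional Networks and Sum-Product Tensors}

The depth $L\ge1$ is fixed throughout. The letters $C,c$ denote positive constants that depend only on $L$, and on the activation when a standard one has been chosen. They may change from line to line. We always assume that $R\ge C$, $s\ge1$ and $s+N\le e^R$.

\paragraph{Neurons.} A neuron maps its pre-activation $z$ to an output. We allow two kinds.
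\begin{itemize}
\item A \emph{smooth} neuron outputs $\sigma(z)$, where the real function $\sigma$ extends holomorphically to the complex $1/R$-neighborhood of $[-R,R]$ and is bounded there by $e^{R^2}$.
\item A \emph{noisy} neuron outputs $\sigma(z+\xi)+\xi'$, where $\sigma$ is $1$-Lipschitz, $|\sigma(0)|\le R$, and $\xi,\xi'$ are fresh independent standard Gaussians.
\end{itemize}
For ReLU, by homogeneity, unit noise on the range $[-R,R]$ is the same as noise of size $1/R$ on $[-1,1]$.

We call $\sigma$ \emph{standard} if it defines a smooth neuron for all large $R$, is holomorphic near the closed unit disc, and satisfies $\max(|\sigma^{(p)}(0)|,|\sigma^{(p+1)}(0)|)\ge c^p$ for all $p\ge1$. The Taylor series of $\tanh$, the logistic function, erf, $\exp$, softplus, SiLU and GELU show that they are all standard.

\begin{defn}
A \emph{network of type $(L,s,R)$} has at most $s$ neurons in layers $1,\dots,L$ and at most $R$ neurons in a layer $L+1$, called the head. Each pre-activation is an affine function of the input and of the outputs of earlier layers. The output $F$ is an affine function of the input and of the outputs of all neurons. All coefficients are at most $e^R$ in absolute value. The \emph{predictor} and the \emph{overflow probability} are
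\[
\bar F(x)=\E[\clip(F)\mid x],\qquad \delta(F)=\PP\big(\text{some pre-activation lies outside }[-R,R]\big).
\]
\end{defn}

Activations may differ between neurons. The head accounts for output nonlinearities and may be empty. A convolutional network with $L$ hidden layers and linear pooling is a special case, with one neuron for each filter and position. So are fully connected and residual networks.

In Section~\ref{sec:lower} we also allow a \emph{stem}, which is not counted in the depth. It normalizes the patches and then applies one layer of neurons, each reading a single patch, like the first layer in~\cite{SH}. These neurons count towards $s$ and $\delta$. Networks have no stem unless we say so.

\paragraph{Sum-product tensors.} Give each slot $i\in[k]$ a Euclidean space. A circuit consists of gates, each of which is a tensor on a nonempty set of slots $B\subset[k]$. The gates of level $0$ are the basis vectors of the slots. A \emph{combination of level $j$ on $B$} is a linear combination of gates on $B$ of levels at most $j$. A gate of level $j\ge1$ on $B$ is a tensor product $\bigotimes_{B'\in\pi}S_{B'}$, where $\pi$ is a partition of $B$, possibly trivial, and each $S_{B'}$ is a combination of level $j-1$ on $B'$. These are the set-multilinear circuits of algebraic complexity~\cite{NW}.

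\begin{defn}
$\cS^*_{L,k}(s,R)$ is the set of combinations of level $L+1$ on $[k]$ in circuits with at most $s$ gates at levels $1,\dots,L$ and at most $R$ gates at level $L+1$. The subset $\cS_{L,k}(s,R)$ is obtained by bounding all coefficients by $e^R$.
\end{defn}

\paragraph{Example.} With $L=1$ and no gate at level $2$ we get the tensors of CP rank at most $s$. Hierarchical tensor formats on trees of height $L$~\cite{CSS} are circuits with $L$ levels.

\medskip
The chain rule links the two definitions, because the derivatives of a smooth network at a point are sum-product tensors. Our first result extends this link to noisy neurons and replaces the network by a polynomial. For $\kappa>0$, write $v_P=P/\sqrt{\kappa^2+P^2}$.

\begin{prop}\label{prop:poly}
Let $F$ be a network of type $(L,s,R)$ and let $\kappa=R^{-4}$. A stem is allowed if $n\le R\le d$. There is a random polynomial $P$ of degree at most $R^C$ such that
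\[
\|\bar F-\E_Pv_P\|\le2\sqrt{\delta(F)}+R^{-3}.
\]
For every realization of $P$, every $1\le k\le R$ and every $y\in\R^N$, the following hold.
\begin{enumerate}
\item[(i)] If there is no stem, $\nabla^kP(y)\in\cS^*_{L,k}\big((k+1)^ks,(k+1)^kR\big)$. The coefficients of the circuit, $|P(y)|$ and $\|\nabla^kP(y)\|$ are at most $(2+\|y\|)^{R^C}$.
\item[(ii)] With or without a stem, $\partial_{[k]}P(y)\in\cS^*_{L,k}\big((k+1)^ks,(k+1)^kR\big)$ when $k\le n$.
\end{enumerate}
\end{prop}

\section{Harmonic Analysis of Deep Networks}

We can now state the main result.

\begin{thm}\label{thm:structure}
Let $F$ be a network of type $(L,s,R)$, let $1\le k\le R$, and put $R'=R^{Ck}$. There are tensors $S_j\in\cS_{L,j}(sR',R')$ such that $h=\bar F$ satisfies
\[
\Big(\sum_{j=1}^k\|\hat h_j-S_j\|^2\Big)^{1/2}\le2\sqrt{\delta(F)}+\frac1R .
\]
\end{thm}

The factor $R'$ does not depend on the dimension. A harmonic is an average of derivatives, so one would like to sample a few of these derivatives. The obstacle is that their norms are not controlled. The weights can be exponentially large, and $P$ can be huge on the inputs that overflow. We deal with this by dividing $P$ by its own local $L_2$ norm. The quotient stays close to $v_P$ on low harmonics, and its derivatives are controlled at every point.

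\begin{prop}\label{prop:smooth}
Let $P$ be a polynomial of degree at most $D$, where $D\ge1$, and let $\kappa,t\in(0,1]$. The function
\[
V=\frac{O_tP}{\sqrt{\kappa^2+O_t(P^2)}}
\]
satisfies $|V|\le1$ and $\|V-O_tv_P\|^2\le CD^{7/2}\sqrt t$. Let $k\ge1$, and let $Y^1,\dots,Y^k$ be copies of $Y$ that are independent given $x$. There is a random tensor
\[
Z=\theta\bigotimes_{B\in\pi}\nabla^{|B|}P(Y^{i_B}),\qquad |\theta|\le(4k^2\kappa^{-2})^k\prod_{i=1}^k\big(1+|P(Y^i)|\big),
\]
where $\pi$ is a random partition of $[k]$ and $i_B\in[k]$, such that for every $x$
\begin{equation}\label{eq:mass}
\nabla^kV(x)=\E[Z\mid x],\qquad \E\big[\|Z\|\,\big|\,x\big]\le\big(4k^2\sqrt{D/t}\big)^k .
\end{equation}
\end{prop}

In the other direction, one standard activation realizes all sum-product harmonics.

\begin{thm}\label{thm:converse}
Let $\sigma$ be standard, let $1\le k\le R$, and put $R'=R^{Ck}$. Let $S_0\in\R$ and $S_j\in\cS_{L,j}(s,R)$, $1\le j\le k$, have norms at most $R$. There is a network $F$ of type $(L,sR',R')$, made of smooth neurons with activation $\sigma$, such that $\delta(F)\le e^{-R}$ and
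\[
\Big\|\bar F-\clip\Big(\sum_{j=0}^kI_j(S_j)\Big)\Big\|\le\frac1R .
\]
\end{thm}

For a target $f:\R^N\to[-1,1]$, define
\[
\mathcal E_L(f;s,R)=\inf_F\Big\{\|\bar F-f\|+2\sqrt{\delta(F)}\Big\},\qquad
\mathcal T_{L,k}(f;s,R)^2=\sum_{j=1}^k\dist\big(\hat f_j,\cS_{L,j}(s,R)\big)^2 .
\]
The infimum is over networks of type $(L,s,R)$. Let $\mathcal E^\sigma_L\ge\mathcal E_L$ be the infimum over those made of smooth neurons with activation $\sigma$.

\begin{cor}\label{cor:error}
Let $\sigma$ be standard, $1\le k\le R$ and $R'=R^{Ck}$. Then
\begin{align*}
\mathcal T_{L,k}(f;sR',R')&\le\mathcal E_L(f;s,R)+1/R,\\
\mathcal E^\sigma_L(f;sR',R')&\le\mathcal T_{L,k}(f;s,R)+\Big(\sum_{j>k}\|\hat f_j\|^2\Big)^{1/2}+2/R .
\end{align*}
If $f$ is $K$-Lipschitz, the middle term of the last line is at most $K/\sqrt k$.
\end{cor}

\paragraph{Function space.} Fix a Lipschitz constant $K$ and a tolerance $\varepsilon$, and take $k=\lceil K^2/\varepsilon^2\rceil$. If $R=d^{o(1)}$, then $R'=d^{o(1)}$. So, up to $\varepsilon+o(1)$, networks with $d^{a+o(1)}$ neurons and sum-product tensors with $d^{a+o(1)}$ gates reach the same error, for every exponent $a$ and every depth. In this sense all standard activations have the same power, and no other smooth or noisy activation has more.

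\section{Lower Bounds for Interactions}\label{sec:lower}

For an interaction, a bound on tensor correlations rules out nonlinear dependence on the prediction as well. Call a tensor on $[k]$ \emph{split} if it is the product of a tensor on $A$ and a tensor on $[k]\setminus A$, for some $A\ne\emptyset,[k]$.

\begin{prop}\label{prop:indep}
Let $2\le k\le n$ and $n^n\le R\le d$. Let $T$ be a unit tensor of order $k$. Suppose that $|\langle T,S\rangle|\le\eta\|S\|$ whenever $S$ is split or belongs to $\cS^*_{L,k}((k+1)^ks,(k+1)^kR)$. Then every network of type $(L,s,R)$, with or without a stem, satisfies
\[
\sup_{w\in\R}\Big|\E\big[\bar F\,\big(\one\{f_T\le w\}-\Phi(w)\big)\big]\Big|\le2\sqrt{\delta(F)}+C/R+\eta R^{Ck}.
\]
\end{prop}

We apply this to two interactions. Let $d=r^2$, with $r$ a power of two, and view the patches as $r\times r$ matrices. The first interaction is
\[
f_{\tr}(x)=r^{-n/2}\tr(x_1x_2\cdots x_n).
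\]
Multiplying the patches in pairs computes it with $\lceil\log_2n\rceil$ quadratic layers and $O(nd^{3/2})$ neurons. The second interaction, $f_L$, is defined by the recursion~\eqref{eq:rec} in the appendix. The recursion has $L+1$ levels, and each level applies one multilinear filter to contiguous windows of patches.

\begin{prop}\label{prop:tensor}
Let $\gamma=2^{-L-1}$, $d\ge C$ and $8^{1/\gamma}\le n\le(\log d)^{1/4}$. Let $T$ be the tensor of $f_{\tr}$ or $f_L$, and let $k$ be its order. Then $|\langle T,S\rangle|\le d^{-c/n}\|S\|$ for all split $S$. For all $s_0\le d^{cn^\gamma}$ and all $R_0\ge0$,
\[
|\langle T,S\rangle|\le\sqrt{R_0+1}\;d^{-c}\,\|S\|\qquad\text{for }S\in\cS^*_{L,k}(s_0,R_0).
\]
\end{prop}

\begin{thm}\label{thm:hard}
Let $\gamma,d,n$ be as in Proposition~\ref{prop:tensor}, and let $\exp((\log d)^{1/3})\le R\le d^{c/n^2}$. Let $f$ be $f_{\tr}$ or $f_L$.
\begin{enumerate}
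\item[(a)] Every network of type $(L,s,R)$ with $s\le d^{cn^\gamma}$, with or without a stem, satisfies
\[
\sup_{w\in\R}\Big|\E\big[\bar F\,\big(\one\{f\le w\}-\Phi(w)\big)\big]\Big|\le2\sqrt{\delta(F)}+C/R .
\]
In particular, $|\E[\bar F\sign f]|\le4\sqrt{\delta(F)}+C/R$.
\item[(b)] Take a network with the same depth and numbers of neurons, no stem, no noise, and polynomial activations of degree at most $R$. Then $|\E[\sign F\,\sign f]|\le C/R$, whatever its coefficients and pre-activations.
\item[(c)] There is a network of type $(L+1,d^C,R)$ with an empty head such that
\[
\delta(F)+\PP\big(\clip(F)\ne\sign f_L\big)\le C/R .
\]
It can be made of noisy ReLU neurons, or of smooth neurons with any standard activation, and it can read raw or normalized patches.
\end{enumerate}
\end{thm}

\paragraph{Role of depth.} The exponent in (c) does not depend on $n$, while the exponent in (a) tends to infinity with $n$. For any $R=d^{o(1)}$ above the stated minimum, the separation is therefore superpolynomial if $n$ grows slowly enough. For $n=\lfloor(\log d)^{1/4}\rfloor$, the lower bound on the size is $d^{(\log d)^{\Omega(1)}}$. In the same regimes, $f_{\tr}$ defeats all constant depths at polynomial size. The conclusion of~\cite{SH} that interactions of growing order call for growing depth thus holds for these non-polynomial activations too, once the number of neurons is taken into account.

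\section{Related Works}

For one hidden layer without a head, each harmonic of the unclipped output is exactly a sum of one rank-one tensor per neuron. This fact underlies tensor methods for learning~\cite{JSA,MM}. Cohen, Sharir and Shashua~\cite{CSS} identify networks with product pooling with hierarchical tensor decompositions. Removing nonlinear gates by a Taylor expansion at one point goes back to Strassen~\cite{Str}, and Lin, Tegmark and Rolnick~\cite{LTR} use such expansions for networks. Those arguments require exact or arbitrarily accurate computation. We know of no earlier analogue of Theorem~\ref{thm:structure} for general depth at constant error.

Eldan and Shamir~\cite{ES} and Daniely~\cite{Dan} separate one hidden layer from two. Telgarsky~\cite{Tel} separates distant depths with rapidly oscillating targets. Safran~\cite{Saf} proves an exponential separation between all adjacent depths of ReLU networks. It avoids the barrier of~\cite{VS} because its input distribution is not concentrated within a polynomial radius. Ren, Wang and Lee~\cite{RWL} separate constant from logarithmic depth on the hypercube, for smooth activations and controlled weight matrices. Theorem~\ref{thm:hard} concerns Gaussian or spherical inputs and targets with $\E\|\nabla f\|^2\le n$, and it excludes any constant advantage over chance. It restricts the networks, so it does not subsume~\cite{Saf}. Noise as a limit on analog computation was studied by Maass and Orponen~\cite{MO}.

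Several tools come from elsewhere. The rank bound in Proposition~\ref{prop:tensor} is a variant of the relative-rank argument of Limaye, Srinivasan and Tavenas~\cite{LST}, who build on~\cite{NW}. They proved lower bounds for iterated matrix multiplication and a depth hierarchy for exact computation by algebraic circuits. Our average-case reduction to the trace uses twirling and entanglement swapping from quantum information~\cite{BDSW,ZZHE}. Smoothing the sign of a polynomial through local norms is an idea of Kane~\cite{Kane}, developed in~\cite{KM}. The differential equation in the proof of Proposition~\ref{prop:indep} is familiar from normal approximation on Wiener chaos~\cite{NP}.

\section{Conclusion}

We have shown that, on harmonics of bounded degree, networks with a subpolynomial range compute what sum-product circuits of the same depth compute. Correlation bounds for tensors then become average-case bounds for networks. The results do not cover noiseless ReLU networks, polynomially large pre-activations or dependent patches. Dependent patches, which natural images have, are a natural next step.

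\appendix
\bigskip
\noindent Section~\ref{app:poly} reduces networks to polynomials. Section~\ref{app:harm} proves the description of the harmonics, and Section~\ref{app:lower} proves the lower bounds. Sections~\ref{app:useful} and~\ref{app:tech} contain the published results that we use and two technical lemmas.

\section{Convolutional Networks and Sum-Product Tensors}\label{app:poly}

\subsection{Proof of Proposition~\ref{prop:poly}}

\textbf{Removing the noise.} Give each noisy neuron an independent variable $\omega$, uniform on $(0,1)$. Let it output $g_\omega(z)$, the $\omega$-quantile of $\sigma(z+\xi)+\xi'$. This does not change the joint law of the input, the pre-activations and the output. With probability at least $1-4e^{-R}$, all the $\omega$ lie in $[e^{-2R},1-e^{-2R}]$. On the complement we take $P=0$. Otherwise, by Lemma~\ref{lem:noise}, every activation is now holomorphic and bounded by $e^{R^2}$ on the $R^{-2}$-neighborhood of $[-R,R]$.

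\medskip\noindent
\textbf{Polynomial approximation.} This neighborhood contains the ellipse with foci $\pm R$ and minor semi-axis $R^{-2}/2$. Apply Theorem~\ref{thm:approx} after rescaling, with $\varrho\ge1+R^{-3}/2$ and degree $\lceil R^7\rceil$. For each neuron $u$ we get a polynomial $p_u$ within $e^{-R^3}$ of its activation on $[-R,R]$. The same theorem gives $|p_u'|\le e^{2R^2}$ at real points within $R^{-15}$ of this interval, and
\begin{equation}\label{eq:growth}
|p_u^{(j)}(z)|\le(2+|z|)^{R^C}\qquad(j\ge0,\ z\in\R).
\end{equation}

If there is a stem, all the $\|x_i\|^2/d$ lie in $[1/2,3/2]$ except with probability $2ne^{-cd}$. Replace $z^{-1/2}$ by its Taylor polynomial of degree $\lceil2R^3\rceil$ at $1$. This approximates each normalized coordinate within $e^{-R^3}$ by a polynomial in one patch.

Let $\tilde F$ be the output after these replacements. It is a polynomial of degree at most $R^C$. Suppose that neither exceptional event occurs and that the original network does not overflow. Each layer multiplies the largest error so far by at most $e^{3R^2}$ and adds at most $e^{-R^3}$. By induction on the layers, all errors stay below $e^{-R^2}$, which also keeps us where the bound on $p_u'$ applies. Hence $|\tilde F-F|\le e^{-R^2}$.

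Let $P=\tilde F-a$, with $a$ independent and uniform on $[-1,1]$. For real $z$ we have $\E_a\sign(z-a)=\clip(z)$. Also $\int_\R(1-|z|/\sqrt{\kappa^2+z^2})\,dz=2\kappa$. Thus $|\E_av_P-\clip(\tilde F)|\le\kappa$. By Jensen's inequality,
\[
\|\bar F-\E_Pv_P\|\le2\sqrt{\delta(F)+CRe^{-cR}}+e^{-R^2}+\kappa\le2\sqrt{\delta(F)}+R^{-3}.
\]

\noindent
\textbf{Derivatives.} Let $z_u$ be the pre-activation of $u$ in the polynomial network. Write $\nabla^B$ for $\nabla^{|B|}$ placed on the slots $B$. Fa\`a di Bruno's formula reads
\[
\nabla^B\,p_u(z_u)=\sum_{\pi\text{ partition of }B}p_u^{(|\pi|)}(z_u)\bigotimes_{B'\in\pi}\nabla^{B'}z_u .
\]
At the point $y$, make each tensor product on the right a gate whose level is the layer of $u$. There are at most $(k+1)^k$ pairs $(B,\pi)$ for each neuron. By induction, $\nabla^Bz_u$ is a combination of gates of lower level, and $\nabla^kP(y)$ is a combination on $[k]$. Each coefficient is a weight, or a weight times some $p_u^{(j)}(z_u)$. The bounds in (i) follow from~\eqref{eq:growth} by induction over the $L+1$ layers, since each product has at most $R$ factors.

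For (ii), use $\partial_B$ in place of $\nabla^B$. Each output of the stem depends on one patch. Its derivative $\partial_B$ is therefore zero if $|B|\ge2$, and a combination of level $0$ if $|B|=1$. \qed

\section{Harmonic Analysis of Deep Networks}\label{app:harm}

\subsection{Proof of Proposition~\ref{prop:smooth}}

Put $U=O_tP$, $W=W_t=\kappa^2+O_t(P^2)$ and $\lambda=\sqrt{D/t}$. The Cauchy--Schwarz inequality gives $|V|\le1$. For a polynomial $p$ of degree at most $D$, the Hermite expansion gives $\E\|\nabla^jp\|^2\le D^j\,\E p^2$. Apply this to $y\mapsto P(Y)$ with $x$ fixed, and use $e^{2t}-1\ge t$. We obtain
\begin{equation}\label{eq:local}
e^{-jt}\,\E\big[\|\nabla^jP(Y)\|^2\,\big|\,x\big]^{1/2}\le\lambda^j\sqrt{W(x)}\qquad(j\ge0).
\end{equation}

\noindent
\textbf{Distance to $O_tv_P$.} By~\eqref{eq:local}, $\|\nabla W\|\le2\lambda W$ everywhere. As $W$ is a polynomial of degree at most $2D$, Theorem~\ref{thm:km} gives
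\[
\E\frac{\|\nabla W\|^2}{W^2}\le\int_0^{2\lambda}2z\,\frac{CD^3}{z}\,dz\le CD^{7/2}t^{-1/2}.
\]
We have $\partial_tW_t=\Delta W_t-x\cdot\nabla W_t$ and $W_t\ge\kappa^2$. Gaussian integration by parts then shows that the left side equals $\frac{d}{dt}\E\log W_t$. Hence
\[
\E\log W_t-\E\log W_0\le CD^{7/2}\sqrt t .
\]
Let $J=W_0(Y)/W_t(x)$. Then $\E J=1$. Since $Y$ is standard Gaussian, $-\E\log J$ is the difference just bounded. The inequality $(\sqrt J-1)^2\le J-1-\log J$ gives $\E(\sqrt J-1)^2\le CD^{7/2}\sqrt t$. Finally,
\[
V(x)-O_tv_P(x)=\E\big[v_P(Y)(\sqrt J-1)\,\big|\,x\big],
\]
and $|v_P|\le1$. The bound on $\|V-O_tv_P\|$ follows.

\medskip\noindent
\textbf{Derivatives.} Apply Fa\`a di Bruno's formula to $V=UW^{-1/2}$. A term is given by a partition of $[k]$ in which $a\le1$ blocks carry a derivative of $U$ and the other $b$ blocks carry a derivative of $W$. Since $|U|\le\sqrt W$, its scalar coefficient is at most $k!\,W^{-a/2-b}$ in absolute value. For the $i$-th block $B$, substitute
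\begin{align*}
\nabla^BU&=e^{-|B|t}\,\E\big[\nabla^BP(Y^i)\,\big|\,x\big],\\
\nabla^BW&=e^{-|B|t}\sum_{B'\subset B}\E\big[\nabla^{B'}P(Y^i)\otimes\nabla^{B\setminus B'}P(Y^i)\,\big|\,x\big],
\end{align*}
where $\nabla^\emptyset P=P$. This expresses $\nabla^kV(x)$ as a sum of at most $(4k)^k$ conditional expectations of tensor products of derivatives of $P$.

By~\eqref{eq:local} and Cauchy--Schwarz, a factor coming from $U$ has expected norm at most $\lambda^{|B|}\sqrt W$, and a factor coming from $W$ has expected norm at most $\lambda^{|B|}W$. The factors are independent given $x$, and the powers of $W$ cancel. So each term has expected norm at most $k!\,\lambda^k$. Let $Z$ be a uniformly chosen term multiplied by the number of terms. This gives~\eqref{eq:mass}. The bound on $\theta$ follows from $W\ge\kappa^2$. \qed

\subsection{Proof of Theorem~\ref{thm:structure}}

Take $P$ from Proposition~\ref{prop:poly}. Choose $t=R^{-C}\le R^{-5}$ so small that Proposition~\ref{prop:smooth} gives $\|V-O_tv_P\|\le R^{-3}$. Let $g=\E_PV$. By Bessel's inequality and $1-e^{-jt}\le kt$,
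\begin{equation}\label{eq:bessel}
\Big(\sum_{j=1}^k\|\hat h_j-\hat g_j\|^2\Big)^{1/2}\le2\sqrt{\delta(F)}+3R^{-3}.
\end{equation}

Fix $j\le k$. Take the random tensor of order $j$ from Proposition~\ref{prop:smooth}, with $P$ and $x$ also random, and divide it by $\sqrt{j!}$. Call the result $Z$. Then $\hat g_j=\E Z$ and $\E\|Z\|\le K:=R^{Cj}$.

We first bound the size of a circuit for $Z$. By Proposition~\ref{prop:poly}(i), its factor on a block $B$ is one combination of level $L$ plus multiples of at most $(|B|+1)^{|B|}R$ gates of level $L+1$. Expand the product over the blocks. We get at most $R^{4j}$ products of combinations of level $L$, and each of these is one gate of level $L+1$. Hence $Z\in\cS^*_{L,j}(sR^{4j},R^{4j})$.

Next we bound the coefficients. Let $\rho=2+\max_i\|Y^i\|$. The coefficients of the circuit and $\|Z\|$ are at most $\rho^m$ for some $m=R^C$. Each $Y^i$ is standard Gaussian, so $\E\rho^{m+1}\le(Cj\sqrt{Nm})^{m+1}$. With $A=mR^2$ and $N\le e^R$, this gives
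\[
\E\big[\|Z\|\,\one\{\rho>e^A\}\big]\le e^{-A}\,\E\rho^{m+1}\le R^{-3}.
\]
Replace $Z$ by $0$ when $\rho>e^A$ or $\|Z\|<R^{-3}$, and call the result $Z'$. Then $\|\E Z'-\hat g_j\|\le2R^{-3}$, and the coefficients of $Z'$ are at most $\exp(R^C)$.

We finish with Maurey's sampling argument~\cite{Pis}. If $Z'=0$ almost surely, take $S_j=0$. Otherwise, sample from the law with density $\|Z'\|/\E\|Z'\|$. Under this law the tensor $(\E\|Z'\|)\,Z'/\|Z'\|$ has mean $\E Z'$ and norm at most $K$. So some average $S_j$ of $\lceil K^2R^6\rceil$ of its values is within $R^{-3}$ of $\E Z'$. The rescaling factors are at most $KR^3$, so $S_j\in\cS_{L,j}(sR^{Cj},R^{Cj})$. Together with~\eqref{eq:bessel}, the total error is at most $2\sqrt{\delta(F)}+3(1+\sqrt k)R^{-3}$. \qed

\subsection{Proof of Theorem~\ref{thm:converse} and Corollary~\ref{cor:error}}

Fix $1\le j\le k$. Let $y^1,\dots,y^j$ be independent standard Gaussians in $\R^N$ with average $\bar y$, and put $w^i=\sqrt j\,(y^i-\bar y)$. For $i\ne i'$, the cross-covariance of $w^i$ and $w^{i'}$ is $-\mathrm{Id}$. Wick's formula therefore gives
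\[
\E\big[(x+w^1)\otimes\cdots\otimes(x+w^j)\,\big|\,x\big]=H_j(x).
\]
Unconditionally, the vectors $x+w^i$ are independent with covariance $j\,\mathrm{Id}$. Thus $\langle S_j,\bigotimes_i(x+w^i)\rangle/\sqrt{j!}$ has conditional mean $I_j(S_j)$ and second moment at most $k^kR^2$.

Average $\lceil k^kR^8\rceil$ independent draws of the shifts. With positive probability, the average is within $2R^{-3}$ of $I_j(S_j)$ in $L_2$ and all shifts have norm at most $e^R$. Fix such shifts.

Contracting the circuit of $S_j$ with the vectors $x+w^i$ turns each gate into a product of at most $k$ affine functions of $x$ and of earlier gates. Sum over the draws and over $j$, and add $S_0$. The resulting scalar circuit is within $2R^{-2}$ of $\sum_jI_j(S_j)$. It has at most $sR^{Ck}$ products in layers $1,\dots,L$ and at most $R^{Ck}$ in layer $L+1$. Apply Lemma~\ref{lem:product} with $B=R^3$. Since $\PP(\|x\|>e^B)\le e^{-R}$ and $\clip$ is $1$-Lipschitz, the theorem follows.

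The first inequality of the corollary follows from Theorem~\ref{thm:structure}, Bessel's inequality and the triangle inequality. For the second, let $S_0=\E f$, and let $S_j$ approach the distance from $\hat f_j$ to $\cS_{L,j}(s,R)$. This set contains $0$, so we may assume $\|S_j\|\le2$. We have
\[
\Big\|\sum_{j=0}^kI_j(S_j)-f\Big\|^2\le\sum_{j=1}^k\|S_j-\hat f_j\|^2+\sum_{j>k}\|\hat f_j\|^2 .
\]
Clipping does not increase the distance to $f$, so Theorem~\ref{thm:converse} gives the claim. The last assertion follows from $\sum_jj\|\hat f_j\|^2=\E\|\nabla f\|^2$. \qed

\section{Lower Bounds for Interactions}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:indep}}

Write $f=f_T$. Fix a realization of $P$ from Proposition~\ref{prop:poly}, and take $t$ and $V$ as in the proof of Theorem~\ref{thm:structure}. By~\eqref{eq:mass}, $\|\partial_AV\|\le R^{Ck}$ everywhere, for all $A\subset[k]$.

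Restrict the tensor $Z$ in~\eqref{eq:mass} to the entries whose $i$-th index lies in patch $i$. The restriction is either split or a multiple of some $\partial_{[k]}P(Y^i)$. The hypothesis and Proposition~\ref{prop:poly}(ii) therefore give
\begin{equation}\label{eq:small}
|\langle T,\partial_{[k]}V\rangle|\le\eta R^{Ck}\quad\text{everywhere.}
\end{equation}

Let $\varphi(\nu)=\E[Ve^{\mathrm i\nu f}]$. By~\eqref{eq:ibp} and the chain rule,
\[
\varphi'(\nu)=\mathrm i\sum_{A\subset[k]}\ \sum_{\pi\text{ partition of }[k]\setminus A}(\mathrm i\nu)^{|\pi|}\;
\E\Big[e^{\mathrm i\nu f}\Big\langle T,\ \partial_AV\otimes\bigotimes_{B\in\pi}\partial_Bf\Big\rangle\Big].
\]
Since $\partial_{[k]}f=T$, the term with $A=\emptyset$ and $\pi$ trivial equals $-\nu\varphi(\nu)$. The term with $A=[k]$ is bounded by~\eqref{eq:small}. In all other terms the tensor is split.

We have $\E\|\partial_Bf\|^2=1$. By Minkowski's inequality and hypercontractivity (Theorem~\ref{thm:gauss}), the $L_k$ norm of $\|\partial_Bf\|$ is at most $k^{k/2}$. H\"older's inequality then gives $\E\prod_B\|\partial_Bf\|\le k^{k^2/2}\le R^k$. There are at most $(k+1)^k$ terms, so $|\varphi'(\nu)+\nu\varphi(\nu)|\le\eta R^{Ck}$ for $|\nu|\le R$. Integrating the derivative of $e^{\nu^2/2}\varphi(\nu)$ yields
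\[
|\varphi(\nu)-\varphi(0)e^{-\nu^2/2}|\le|\nu|\,\eta R^{Ck}\qquad(|\nu|\le R).
\]

The same argument applies with $1$ in place of $V$. Apply Theorem~\ref{thm:esseen} to the law of $f$, first under the Gaussian measure and then under the probability measure with density proportional to $2+V$. With $\varepsilon=C/R+\eta R^{Ck}$, we obtain for all $w$
\[
|\PP(f\le w)-\Phi(w)|\le\varepsilon,\qquad\big|\E\big[V(\one\{f\le w\}-\Phi(w))\big]\big|\le\varepsilon .
\]

Replacing $V$ by $O_tv_P$ costs at most $R^{-3}$, and gives $\E[v_P(Y)(\one\{f(x)\le w\}-\Phi(w))]$. We have $\E(f(x)-f(Y))^2\le2kt$, so replacing $f(x)$ by $f(Y)$ costs at most
\[
\PP(|f(x)-w|\le1/R)+\PP(|f(x)-f(Y)|>1/R)\le2\varepsilon+1/R+2ktR^2 .
\]
Hence
\begin{equation}\label{eq:vP}
\big|\E\big[v_P(\one\{f\le w\}-\Phi(w))\big]\big|\le C/R+\eta R^{Ck}.
\end{equation}
Averaging over $P$ and using Proposition~\ref{prop:poly} completes the proof. Note that~\eqref{eq:vP} is uniform in $\kappa\in(0,1]$, and that it uses only the degree bound on $P$ and property (ii). \qed

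\subsection{Proof of Proposition~\ref{prop:tensor}}

\textbf{Graph tensors.} Let $\mathbf e_0,\mathbf e_1$ be the basis of $\R^2$, and let $\Omega=(\mathbf e_0\otimes\mathbf e_0+\mathbf e_1\otimes\mathbf e_1)/\sqrt2$. For a loopless multigraph $\Gamma$, let $T_\Gamma$ be the tensor product of one copy of $\Omega$ for each edge. Its slots are the vertices, and vertex $v$ has the space $(\R^2)^{\otimes\deg v}$. Across a cut with $p$ edges, $T_\Gamma$ is a matrix whose nonzero singular values all equal $2^{-p/2}$. So
\begin{equation}\label{eq:cut}
|\langle T_\Gamma,S\rangle|\le2^{-p/2}\|S\|\quad\text{if $S$ splits across that cut.}
\end{equation}
The tensor $T_{\tr}$ of $f_{\tr}$ corresponds to the cycle on $[n]$ with $\log_2r$ parallel edges between neighbors. Thus~\eqref{eq:cut} proves the first claim for $f_{\tr}$.

\medskip\noindent
\textbf{The interaction $f_L$.} Let $\Lambda=\lfloor n^\gamma\rfloor\ge8$, $m_j=\Lambda^{2^j}$ and $q_j=m_j/\Lambda$. Then $q_0=1$ and $q_{j+1}=m_jq_j$. Put
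\[
\mu=\Big\lfloor\frac{\log_2r}{(L+1)q_{L+1}}\Big\rfloor,\qquad b=\mu q_{L+1},\qquad a_{L+1}=0,\qquad a_j=\frac{b+a_{j+1}}{m_j}\quad(0\le j\le L).
\]
Since $q_{L+1}\le n$, we have $\mu\ge c(\log d)/n$ and $b\ge c\log d$. The number $a_j=\sum_{i=j}^Lb/(m_j\cdots m_i)$ is an integer multiple of $\mu$. It satisfies $b/m_j\le a_j\le2b/m_j$, and hence $a_{j+1}<a_j$.

A \emph{block of level $0$} is one \emph{row} vertex with $a_0$ loose edges. A \emph{block of level $j+1$} is a new \emph{column} vertex followed by $m_j$ blocks of level $j$. These have $m_ja_j=b+a_{j+1}$ loose edges in all. The first $b$ are attached to the new vertex, and the others remain loose. Let $\Gamma$ be the block of level $L+1$.

The graph $\Gamma$ is bipartite. Rows have degree $a_0$ and columns have degree $b$. There are $q_{L+1}$ rows and at most $2q_{L+1}\le n$ vertices. Identify the vertices, in order, with the first patches, and the space of vertex $v$ with the first $2^{\deg v}$ coordinates of its patch. We define $f_L=f_{T_\Gamma}$.

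Equivalently, give each block a value $G_\alpha$ for each binary word $\alpha$ on its loose edges. At level $0$, $G_\alpha$ is a coordinate of the patch. For a block of level $j+1$ with new vertex $v$ and sub-blocks $G^1,\dots,G^{m_j}$,
\begin{equation}\label{eq:rec}
G_\alpha=2^{-b/2}\sum_{\beta\in\{0,1\}^b}x_{v,\beta}\prod_{i=1}^{m_j}G^i_{w_i},
\end{equation}
where $w_1\cdots w_{m_j}$ is the word $\beta\alpha$ cut into equal pieces. The single value at level $L+1$ is $f_L$.

Since $a_{j+1}<a_j$, every sub-block is attached to the new vertex, so $\Gamma$ is connected. Its edges come in bundles of $\mu$ parallel edges. Every cut thus has at least $\mu$ edges, and~\eqref{eq:cut} proves the first claim for $f_L$.

\medskip\noindent
\textbf{Relative rank.} We follow the method of~\cite{LST}. The sets $\cS^*$ are preserved by applying a linear map in each slot, so we may restrict $S$ to the coordinates used by $T_\Gamma$.

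View a tensor $S$ on a set $A$ of vertices as a matrix, with the row vertices on one side and the column vertices on the other. Put
\[
\rr(S)=\operatorname{rank}(S)\,2^{-\frac12\sum_{v\in A}\deg v}.
\]
This quantity is subadditive, multiplicative under tensor products, and not increased by scalar factors. If $A$ has $p=p(A)$ rows and $p'$ columns, then $\rr(S)\le2^{-|pa_0-p'b|/2}\le1$.

By induction, $q_ja_0\equiv a_j\pmod b$. If $j\le L$ and $p\le m_j/4$, then $pa_j\le b/2$, and so
\[
q_j|pa_0-p'b|\ge\dist(pa_j,b\mathbb Z)=pa_j\ge pb/m_j .
\]
Therefore
\begin{equation}\label{eq:unbalanced}
\rr(S)\le2^{-b\,p(A)/(2q_{j+1})}\qquad\text{whenever }p(A)\le m_j/4 .
\end{equation}

We may assume $s_0\ge1$. We claim that, for $0\le j\le L$, a combination of level $j$ on a set $A$ with $p(A)>m_j/4$ has relative rank at most $s_0^j\,2^{-b\Lambda/8}$. For $j=0$ the combination is zero, because $|A|\ge2$.

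Assume the claim for $j$, and consider a gate on any set $A$, of level between $1$ and $j+1$. It is a product of combinations of level $j$. If one factor has more than $m_j/4$ rows, we apply the claim to it. Otherwise we apply~\eqref{eq:unbalanced} to all factors. The relative rank of the gate is thus at most
\begin{equation}\label{eq:gate}
\max\Big(s_0^j\,2^{-b\Lambda/8},\ 2^{-b\,p(A)/(2q_{j+1})}\Big).
\end{equation}
If $p(A)>m_{j+1}/4=\Lambda q_{j+1}/4$, the first entry is the larger one. For $j<L$, summing over at most $s_0$ gates proves the claim for $j+1$.

For a small enough $c$, the assumption on $s_0$ gives $s_0^L\le2^{b\Lambda/16}$, so $s_0^L2^{-b\Lambda/8}\le2^{-b/2}$. The full vertex set has $q_{L+1}>m_L/4$ rows. By the claim and by~\eqref{eq:gate} with $j=L$, every $S\in\cS^*_{L,k}(s_0,R_0)$ has $\rr(S)\le(R_0+1)2^{-b/2}$.

The matrix of $T_\Gamma$ is $M^{-1/2}$ times a permutation matrix of some size $M$, and $\rr(S)=\operatorname{rank}(S)/M$. The nuclear norm of $S$ is at most $\sqrt{\operatorname{rank}(S)}\,\|S\|$. Hence
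\begin{equation}\label{eq:corr}
|\langle T_\Gamma,S\rangle|\le\eta_0\|S\|,\qquad\eta_0=\sqrt{R_0+1}\;2^{-b/4}.
\end{equation}
This proves the second claim for $f_L$. The proof of~\eqref{eq:corr} is unchanged if isolated vertices, with one-dimensional spaces, are added to $\Gamma$.

\medskip\noindent
\textbf{The trace.} Add isolated vertices so that $\Gamma$ has vertex set $[n]$. Each edge lies inside the block that begins with its column vertex. A gap between consecutive vertices lies inside at most one block of each level. So at most $(L+1)b\le\log_2r$ edges cross it. We can therefore route the edges of $\Gamma$ along edge-disjoint paths in the graph of $T_{\tr}$.

Define a linear map at each vertex as follows. It keeps the copies of $\R^2$ that belong to paths ending there. It contracts with $\Omega$ the two copies that belong to each path passing through. It contracts each unused copy with $\mathbf e_0$. Let $\Pi$ be the tensor product of these maps.

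Let $\mathsf X$ swap $\mathbf e_0$ and $\mathbf e_1$, let $\mathsf Z=\operatorname{diag}(1,-1)$, and let $\mathcal P=\{\mathrm{Id},\mathsf X,\mathsf Z,\mathsf{XZ}\}$. Placing a vector $(\mathrm{Id}\otimes p_e)\Omega$, with $p_e\in\mathcal P$, on each edge $e$ of the cycle graph gives an orthonormal basis $(\Omega_{\mathbf p})$ that contains $T_{\tr}$.

Under $\Pi$, a path with $l$ inner vertices yields $2^{-l}(\mathrm{Id}\otimes O)\Omega$, where $O$ is a product of the matrices $p_e$ or their transposes and hence orthogonal. An unused edge yields $0$ or $\pm2^{-1/2}$, with value $2^{-1/2}$ if $p_e=\mathrm{Id}$. So there is $\tau>0$ such that
\[
\Pi T_{\tr}=\tau T_\Gamma,\qquad\|\Pi\Omega_{\mathbf p}\|\le\tau\quad\text{for all }\mathbf p .
\]

Let $g$ act on each edge by $q\otimes q$, with $q$ uniform in $\mathcal P$ and independent between edges. It is a tensor product of maps on the slots. We have $(q\otimes q)(\mathrm{Id}\otimes p)\Omega=(\mathrm{Id}\otimes qpq^\top)\Omega$ and $qpq^\top=\pm p$. As functions of $q$, the four signs are orthonormal, and the sign for $p=\mathrm{Id}$ is $1$. It follows that, for every $S$,
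\[
\E\,gS=\langle T_{\tr},S\rangle\,T_{\tr},\qquad
\E\|\Pi gS\|^2=\sum_{\mathbf p}\langle\Omega_{\mathbf p},S\rangle^2\|\Pi\Omega_{\mathbf p}\|^2\le\tau^2\|S\|^2 .
\]
If $S\in\cS^*_{L,n}(s_0,R_0)$, then $\Pi gS$ has a circuit of the same size. By~\eqref{eq:corr},
\[
\tau\,|\langle T_{\tr},S\rangle|=|\E\langle T_\Gamma,\Pi gS\rangle|\le\eta_0\,\tau\,\|S\| .
\]
This proves the second claim for $f_{\tr}$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\textbf{Lower bounds.} For large $d$ we have $(n+1)^n\le R$. Let $c_0$ be the constant of Proposition~\ref{prop:tensor}. If $c$ is small enough, $(k+1)^ks\le d^{c_0n^\gamma}$. The hypothesis of Proposition~\ref{prop:indep} then holds with $\eta=2R\,d^{-c_0/n}$. Since $R\le d^{c/n^2}$, a small enough $c$ also gives $\eta R^{Ck}\le1/R$. This proves (a), and the statement on signs is the case $w=0$. For (b), apply~\eqref{eq:vP} to $P=F$, which has degree at most $R^{L+1}$ and satisfies (ii) by the same chain rule, and let $\kappa\to0$.

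\medskip\noindent
\textbf{Upper bound.} We construct a network that computes~\eqref{eq:rec} within $1/d$ and without overflow, except with probability $Cn/d$. This suffices, for the following reason. Except with probability $2ne^{-cd}$, normalizing the patches multiplies each $G_\alpha$ by a factor in $[2^{-n},2^n]$. If we multiply the output by $\sqrt d$, its clipped value is then $\sign f_L$ unless $|f_L|\le2^{n+1}/\sqrt d$. By (a) with $F=1$, that event has probability at most $C/R$.

The recursion has $L+1$ layers and at most $nd$ products, each with at most $n$ factors. For a standard activation, apply Lemma~\ref{lem:product} with $B=(\log d)^2$. The coefficients are at most $\exp(B^C)\le e^R$.

For noisy ReLU neurons, let $M=(\log d)^n$. Each $G_\alpha$ and each coordinate has degree at most $n$ and unit $L_2$ norm, and there are at most $2nd$ of them. Hypercontractivity with exponent $2\log d$ shows that they are all at most $2^{-n}M$ in absolute value, except with probability $2n/d$. By the identity
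\[
v_1\cdots v_p=\frac1{2^pp!}\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\Big(\sum_i\epsilon_iv_i\Big)^p,
\]
it is enough to compute $z^p$ in one layer, for $p\le n$ and $|z|\le M':=2nM$. At most $d^2$ such powers are needed.

We have $z^p=\E\,\mathrm{He}_p(z+\xi)$, where $\mathrm{He}_p$ is the Hermite polynomial. On $[-2M',2M']$, this polynomial and its derivative are at most $(CM')^{n+1}\le d$ in absolute value. Let $A=L+4$. Let $\psi$ be the piecewise linear interpolant of $\mathrm{He}_p$ on this interval with $d^{A+2}$ equal pieces, extended by constants. Then for $|z|\le M'$,
\[
|\E\psi(z+\xi)-z^p|\le4M'd^{-A-1}+Cd\,e^{-M'^2/4}\le d^{-A}/2 .
\]
The function $\psi$ is a constant plus a combination of $d^{A+2}+1$ shifted ReLUs with coefficients at most $2d$. A noisy neuron has conditional variance at most $2$. Replace each ReLU by the average of $d^{3A+8}$ noisy copies. By Chebyshev's inequality, given the earlier layers, the result is within $d^{-A}$ of $z^p$ except with probability $d^{-3}$.

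An error $\varepsilon\le1$ in the inputs of~\eqref{eq:rec} gives an output error of at most $2^{b/2}(n(2M)^n\varepsilon+d^{-A})\le d\varepsilon+d^{1-A}$. After $L+1$ layers the error is at most $1/d$. All pre-activations are at most $3M'\le R$, and the size and the coefficients are at most $d^C$. \qed

\section{Useful Theorems}\label{app:useful}

\begin{thm}[{\cite[Lemma 1.6]{KM}}]\label{thm:km}
There is an absolute constant $C$ such that every polynomial $p$ of degree at most $D$ satisfies $\PP(\|\nabla p(x)\|>z|p(x)|)\le CD^3/z$ for all $z>0$, where $x$ is standard Gaussian.
\end{thm}

\begin{thm}[Bernstein, Markov, Chebyshev; see~\cite{Tre,BE}]\label{thm:approx}
Let $g$ be holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Its Chebyshev truncation of degree $m$ has error at most $2M\varrho^{-m}/(\varrho-1)$ on $[-1,1]$. If a polynomial $p$ of degree at most $m$ is bounded by $1$ on $[-1,1]$, then $|p'|\le m^2$ there, and $|p(z)|\le(|z|+\sqrt{z^2-1})^m$ for real $|z|\ge1$.
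\end{thm}

\begin{thm}[Hypercontractivity and isoperimetry; see~\cite{OD}]\label{thm:gauss}
Under the standard Gaussian measure, a polynomial $p$ of degree at most $k$ satisfies $\|p\|_{L_q}\le(q-1)^{k/2}\|p\|_{L_2}$ for $q\ge2$. The $\varepsilon$-neighborhood of a set of measure $\omega$ has measure at least $\Phi(\Phi^{-1}(\omega)+\varepsilon)$.
\end{thm}

\begin{thm}[Esseen; see~{\cite[XVI.3]{Fel}}]\label{thm:esseen}
If a real random variable $X$ has characteristic function $\varphi$, then for all $R>0$,
\[
\sup_w|\PP(X\le w)-\Phi(w)|\le\frac1\pi\int_{-R}^R\frac{|\varphi(\nu)-e^{-\nu^2/2}|}{|\nu|}\,d\nu+\frac4R .
\]
\end{thm}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:noise}
Let $\sigma$ be $1$-Lipschitz with $|\sigma(0)|\le R$, and let $e^{-2R}\le\omega\le1-e^{-2R}$. The $\omega$-quantile $g_\omega(z)$ of $\sigma(z+\xi)+\xi'$ extends holomorphically in $z$ to the $R^{-2}$-neighborhood of $[-R,R]$, and is bounded there by $4R$.
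\end{lemma}

\begin{proof}
Let $H(z,y)=\PP(\sigma(z+\xi)+\xi'\le y)$, which is continuous and strictly increasing in $y$. We treat $\omega\le1/2$. The other case follows by replacing $\sigma$ with $-\sigma$. Fix $z\in[-R,R]$ and $y=g_\omega(z)$. Gaussian tail bounds give $|y|\le3R$.

Let $\mathcal A$ be the event that defines $H(z,y)$, so that $\PP(\mathcal A)=\omega$. Shifting the Gaussian density gives
\[
H(z+\zeta,y+\zeta')=\E\Big[\one_{\mathcal A}\exp\big(\zeta\xi-\zeta'\xi'-(\zeta^2+\zeta'^2)/2\big)\Big],
\]
which is entire in $(\zeta,\zeta')$. Let $\rho=R^{-1/2}$. H\"older's inequality with exponent $2R$ bounds it by $C\omega^{1-1/(2R)}\le Ce\,\omega$ for $|\zeta|,|\zeta'|\le\rho$. So $G(\zeta,\zeta')=H(z+\zeta,y+\zeta')/\omega-1$ is bounded by an absolute constant on this polydisc, and $G(0,0)=0$.

The map $(\xi,\xi')\mapsto\sigma(z+\xi)+\xi'$ is $\sqrt2$-Lipschitz. Isoperimetry and the concavity of $\Phi'\circ\Phi^{-1}$ give
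\[
\partial_yH(z,y)\ge\Phi'(\Phi^{-1}(\omega))/\sqrt2\ge\omega/2 .
\]
Thus $\beta=\partial_{\zeta'}G(0,0)\ge1/2$. On the polydisc of radius $\rho/2$, Cauchy's estimates give
\[
|G(\zeta,\zeta')-\beta\zeta'|\le C\big(|\zeta|/\rho+|\zeta'|^2/\rho^2\big).
\]
For a small absolute constant $c_1$, the right side is less than $\beta|\zeta'|$ when $|\zeta'|=c_1\rho^2$ and $|\zeta|\le c_1^2\rho^3$. By Rouch\'e's theorem, $G(\zeta,\cdot)$ then has exactly one zero in $|\zeta'|<c_1\rho^2$. This zero is simple, so it is holomorphic in $\zeta$. For real $\zeta$ it is real by uniqueness, and hence equals $g_\omega(z+\zeta)-y$.

We have extended $g_\omega$ to a disc of radius $c_1^2R^{-3/2}\ge R^{-2}$ around each $z\in[-R,R]$, with modulus at most $3R+1$. These extensions agree on the real line, and therefore on their overlaps.
\end{proof}

The next lemma is a quantitative form of the product gate of~\cite{LTR}.

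\begin{lemma}\label{lem:product}
Let $\sigma$ be standard and $B\ge C$. Consider a scalar circuit with $L+1$ layers, an affine output, and at most $e^B$ inputs and gates. Suppose that each gate multiplies at most $k\le B$ affine functions of the input and of earlier layers, and that all coefficients are at most $e^B$. Then each gate can be replaced by at most $2^{k+1}$ neurons with activation $\sigma$ in the same layer, with all coefficients at most $\exp(B^C)$. For $\|x\|\le e^B$, the resulting network has its pre-activations in $[-1,1]$ and its output within $e^{-B}$ of that of the circuit.
\end{lemma}

\begin{proof}
Adding a factor $1$ if necessary, we may assume that a gate has $p\le k+1$ factors with $|\sigma^{(p)}(0)|\ge c^p$. Let $U_1,\dots,U_p$ be independent and uniform on $[-1,1]$. For $h>0$ and $hp\max_i|v_i|\le1/2$, the fundamental theorem of calculus gives
\[
\frac1{(2h)^p\sigma^{(p)}(0)}\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\,\sigma\Big(h\sum_i\epsilon_iv_i\Big)
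=v_1\cdots v_p\;\frac{\E\,\sigma^{(p)}\big(h\sum_iU_iv_i\big)}{\sigma^{(p)}(0)} .
\]
If $|v_i|\le M$ with $M\ge1$, Cauchy's estimate for $\sigma^{(p+1)}$ shows that this differs from $v_1\cdots v_p$ by at most $h(CpM)^{p+2}$.

For $\|x\|\le e^B$, all factors in the exact circuit are at most $M-1$ in absolute value, for some $M=\exp(B^{C_1})$. Replace each gate by the left side above. As long as the errors are below $1$, a layer multiplies them by at most $\exp(B^{C_2})$ and adds at most $h\exp(B^{C_2})$. Taking $h=\exp(-B^{C_2+1})$ gives all the claims by induction on the layers.
\end{proof}

\end{document}
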